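# A Parameter-Robust Multilevel Method for the Semismooth Newton Systems of Nearly Incompressible Contact Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper constructs an additive multilevel preconditioner for the semismooth Newton systems of an elastic body in contact with a rigid obstacle. The body is a Lipschitz polyhedron, the mesh is conforming and shape regular, and contact is imposed at nodes. We prove a contraction rate that is independent of the mesh, the regularization parameter, the active set and the contact normals, at linear cost per step. For displacement-pressure discretizations with a local Fortin operator, the rate is also independent of the Lamé parameter $\lambda\in(0,\infty]$, which may vary from element to element, and of the size of an implicit time step. Shear modulus and density must have bounded contrast. For small time steps the pressure Schur complement depends on the fine structure of the active set. We determine it up to uniform constants and show that one restriction sweep yields the required information. Two examples on the role of the active set close the paper.

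## 1 Introduction

We study the linear systems that arise when a semismooth Newton method is applied to the contact problem

$$\min_{u\in\mathbf U}\ J(u)+\frac12\int_\Omega\lambda\,(\operatorname{div}u)^2\quad\text{subject to}\quad n^Tu\le\psi\ \text{ on }\Gamma_C. \tag{1}$$

Here $\mathbf U\subset H^1(\Omega)^d$ is the space of displacements, $\Gamma_C\subset\partial\Omega$ is the potential contact zone with normal $n$, and $\psi$ is the gap. The Hessian of $J$ is assumed to be equivalent to $|v|_{H^1}^2+\tau^{-2}\|v\|_{L^2}^2$ for some $\tau\in(0,1]$. Static problems have $\tau=1$. In a small implicit time step, $\tau$ is the distance traveled by a shear wave during the step. Large values of $\lambda$ describe nearly incompressible material. The constraint is replaced by a Moreau-Yosida penalty with parameter $\alpha>0$. The Newton matrix then contains a term of size $1/\alpha$ on an active set whose shape is not known in advance.

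Ulbrich, Ulbrich and Bratzke [22, Thms. 6, 7] analyze a multigrid cycle for such systems with linear elements. Their bound is independent of the number of levels if $\alpha$ stays below a mesh dependent threshold, which is of order $h$ on uniform grids. It requires Lipschitz leading coefficients and a $W^{2,\infty}$ extension of the normals. The constants depend on the continuity and coercivity constants of the full Hessian, and thus on $\lambda$ and $\tau$. Moreover, that cycle is not uniform over all active sets, as we show in Proposition 2.

Our main result, Theorem 2, gives a method with $O(N)$ work per step on any conforming shape regular mesh with $N$ elements. For nodal contact conditions, its contraction rate is uniform in all $\alpha\in(0,\infty)$, all active sets and all normals, and no smoothness of the coefficients is needed. If the volumetric term is discretized by a mixed element with a local Fortin operator, the rate is at the same time uniform in $\tau\in(0,1]$ and in all elementwise constant $\lambda$ with values in $(0,\infty]$.

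The main difficulty is that these parameters interact. For $\tau=1$ the pressure Schur complement is equivalent to a mass matrix, apart from the constant mode, whatever the active set is. For small $\tau$ it acts like a Laplacian on scales above $\tau$, and the active set determines the boundary condition of this Laplacian. The relevant quantity is the volume of material that a unit pressure can push through the gaps of the active set. We compute it by one restriction sweep of the displacement preconditioner. It then serves as a zero order coefficient in a second multilevel method for the pressure. Thus contact is propagated as a stiffness below the scale $\tau$ and as a compliance above it.

Several parts of this problem have been studied before. Monotone multigrid methods [8,11] and domain decomposition methods [19] treat the variational inequality for a fixed material. The optimal multilevel bounds for unresolved Dirichlet sets in [12] need a geometric condition on the set. In [18] the contact term is handled by an additional solve on the subspace of contact unknowns. Without contact, multigrid methods that are robust in $\lambda$ go back to [20]. Robustness in $\tau$ is achieved by the Cahouet-Chabard preconditioner [2], which is analyzed for no-slip conditions in [13,14]. For static nearly incompressible contact, Papadopoulos and Brubeck [17] observe robust iteration counts in two dimensions and mild growth in three. We know of no earlier bound that is uniform in the active set, $\lambda$ and $\tau$ together.

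The construction uses a number of known ideas: additive multilevel splittings [1], auxiliary Cartesian grids [7], partitions of unity with polynomial coefficients [15], two-sweep elimination on trees [3], and Dorronsoro's estimate for affine approximation [5]. The use of sum spaces and Bogovskii's operator for the pressure follows [13,14]. In contrast to [22], our method is additive and we do not treat hanging nodes. The results are theoretical, and we do not quantify the constants.

Section 2 states the Newton system and the assumptions. Section 3 provides a multilevel method for problems with arbitrary pointwise weights, which is used twice in section 4 to define the preconditioner. Section 5 contains the convergence analysis and section 6 the two examples. Standard estimates are proved in the appendix.

## 2 Problem setting

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected polyhedron whose boundary is locally a Lipschitz graph, and fix $\gamma\ge1$. The symbols $\lesssim$, $\simeq$ and $O(\cdot)$, and the words "bounded overlap", involve constants that depend only on $\Omega$ and $\gamma$. We write $\|\cdot\|_E$, $|\cdot|_{1,E}$ and $\langle\cdot\rangle_E$ for the $L^2$-norm, the $H^1$-seminorm and the mean value on $E$. The index is omitted from norms if $E=\Omega$. For a positive semidefinite matrix $D$ we set $\|x\|_D^2=x^TDx$.

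### 2.1 Discretization

**Assumption (T)**

1. $\mathcal T_h$ is a conforming triangulation of $\Omega$ into $N$ closed simplices. The diameter $h_T$ of each element is at most $\gamma$ times its inradius.
2. $\{\phi_p\}_{p\in\mathcal N}$ is the nodal basis of continuous Lagrange elements of degree at most $\gamma$, and $\mathbf U_h=\{\sum_pv_p\phi_p: v_p\in X_p\}$. The $X_p\subset\mathbb R^d$ are subspaces, with $X_p=\mathbb R^d$ for $p\notin\partial\Omega$.
3. Either $Q_h=\{0\}$, or $Q_h$ is the full space of continuous or of discontinuous Lagrange elements of some degree at most $\gamma$, with nodal basis $\{\chi_p\}_{p\in\mathcal N_\pi}$.

The mesh need not be quasiuniform or part of a hierarchy. Clamped nodes have $X_p=\{0\}$. For each node $p$ of either space we fix an element $T_p\ni p$ in the support of its basis function and put $h_p=h_{T_p}$. The coefficient $\lambda$ is constant on each element, with values in $(0,\infty]$. The choice $Q_h=\{0\}$ means that the second term in (1) is absent or included in $J$.

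### 2.2 The semismooth Newton system

Given weights $w_p>0$, normals $n_p$, gaps $\psi_p$ and shifts $\hat y_p\geq0$ at the contact nodes, the regularized optimality system for $(u,\pi)\in\mathbf U_h\times Q_h$ is

$$\begin{aligned}\langle J'(u),v\rangle+(\pi,\operatorname{div}v)+\sum_{p\in\mathcal N\cap\Gamma_C}w_p\big[\hat y_p+\alpha^{-1}(n_p^Tu(p)-\psi_p)\big]_+n_p^Tv(p)&=0,\\ (q,\operatorname{div}u)-(\lambda^{-1}\pi,q)&=0\end{aligned}$$

for all $(v,q)\in\mathbf U_h\times Q_h$. A contact node is *active* if the argument of $[\cdot]_+$ is nonnegative. With $a=J''(u)$ define

$$a_\alpha(v,w)=a(v,w)+\sum_{p\in\mathcal N}v(p)^TW_p\,w(p),$$

where $W_p=\alpha^{-1}w_pn_pn_p^T$ at active nodes and $W_p=0$ otherwise. Let $A$, $B$ and $M$ be the matrices of $a_\alpha(v,w)$, $(q,\operatorname{div}v)$ and $(\lambda^{-1}\pi,q)$. The Newton matrix and its Schur complement are

$$\mathcal A=\begin{pmatrix}A&B^T\\B&-M\end{pmatrix},\qquad S=BA^{-1}B^T+M. \tag{2}$$

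Only the following properties will be used.

**Assumption (M)** The $W_p$ are symmetric positive semidefinite and vanish for $p\notin\partial\Omega$. The form $a$ is symmetric, and for a given $\tau\in(0,1]$

$$\gamma^{-1}\|v\|_\tau^2\le a(v,v)\le\gamma\|v\|_\tau^2\quad\forall\,v\in\mathbf U_h,\qquad\|v\|_\tau^2:=|v|_1^2+\tau^{-2}\|v\|^2.$$

**Assumption (F)** If $Q_h\ne\{0\}$, there is a map $\Pi_h:H_0^1(\Omega)^d\to\mathbf U_h\cap H_0^1(\Omega)^d$ with $(q,\operatorname{div}(v-\Pi_hv))=0$ for all $q\in Q_h$ and

$$|\Pi_hv|_1^2\le\gamma|v|_1^2,\qquad\|\Pi_hv\|^2\le\gamma\Big(\|v\|^2+\sum_Th_T^2|v|_{1,T}^2\Big).$$

The map $\Pi_h$ is not used by the algorithm. Local Fortin operators have these properties. Examples are displacements of degree $l\ge d$ with discontinuous pressures of degree at most $l-d$, the Scott-Vogelius pair of degree $l\ge d$ on barycentric refinements [9], and the lowest order Taylor-Hood pair under the mesh conditions of [4].

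*Example 1 (Semilinear contact)* On a conforming mesh, the Newton system (48) of [22] is the case of linear elements with $Q_h=\{0\}$ and $w_p=\|\phi_p\|_{\Gamma_C}^2$. Inequalities (35) and (36) there give (M) with $\tau=1$.

*Example 2 (Implicit elastodynamics)* Consider an implicit Euler step of size $\Delta t$ for a material with shear modulus $\mu$ and density $\varrho$. After division by $\mu$,

$$a(v,v)=2\|\varepsilon(v)\|^2+t^{-2}\|v\|^2,\qquad t=\Delta t\sqrt{\mu/\varrho},$$

where $\varepsilon(v)$ is the symmetric gradient. By Korn's inequalities, (M) holds with $\tau=\min(1,t)$ and $\gamma$ independent of $\Delta t$. For $t>1$ this requires a fixed clamped part of positive measure. Spatial variations of $\mu$ and $\varrho$ enter $\gamma$ through their contrast.

*Example 3 (No regularization)* Imposing the active constraints exactly corresponds to $X_p=n_p^\perp$ at the active nodes. Hence the limit $\alpha=0$ is covered as well.

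## 3 General framework for multilevel preconditioners

### 3.1 Grid hierarchy

A *grid node* $\nu$ consists of a level $|\nu|=k\ge0$ and a point $\xi_\nu\in2^{-k}\mathbb Z^d$. Its multilinear hat function $\eta_\nu$ has the support $K_\nu=\xi_\nu+2^{-k}[-1,1]^d$. For $|\nu|=|\sigma|+1$ let $P_{\nu\sigma}=\eta_\sigma(\xi_\nu)$. Then

$$\eta_\sigma=\sum_\nu P_{\nu\sigma}\eta_\nu,\qquad\sum_\sigma P_{\nu\sigma}=1,\qquad\sum_\nu P_{\nu\sigma}=2^d,\qquad P_{\nu\sigma}>0\Rightarrow K_\nu\subset K_\sigma. \tag{3}$$

The data of this section are a dimension $n\in\{1,d\}$, a coarsest level $k_0\ge0$, a space $X_o$ equal to $\{0\}$ or $\mathbb R^n$, and a finite nonempty set $\mathcal L$ of *leaves*. Each leaf $p$ has a simplex $E_p\subset\mathbb R^d$, a level $k_p\ge k_0$, a subspace $X_p\subset\mathbb R^n$ and a symmetric positive semidefinite weight $V_p\in\mathbb R^{n\times n}$. We require that $\operatorname{diam}E_p\lesssim2^{-k_p}$ and that the $E_p$ have bounded overlap. For $f\in\prod_pX_p$ put

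$$[f]^2=\inf_{c\in X_o,\ z\in H^1(\mathbb R^d)^n}\Big\{|z|_{1,\mathbb R^d}^2+4^{k_0}\|z\|_{\mathbb R^d}^2+\sum_p4^{k_p}|E_p|\,\big|f_p-c-\langle z\rangle_{E_p}\big|^2\Big\}. \tag{4}$$

We want to precondition $[f]^2+\sum_p\|f_p\|_{V_p}^2$ uniformly in the weights.

Let $\Lambda$ be the set of grid nodes $\nu$ for which some leaf $p$ satisfies $k_0\le|\nu|\le k_p$ and $\langle\eta_\nu\rangle_{E_p}>0$. We form a directed graph whose vertices are the leaves, the nodes in $\Lambda$ and a root $o$. Every vertex $\nu\ne o$ has a space $Z_\nu$ with inner product $D_\nu$ and a subspace $X_\nu$ with embedding $I_\nu:X_\nu\to Z_\nu$. Its *parents* $\sigma$ come with weights $P_{\nu\sigma}>0$ of sum one and with maps $R_{\nu\sigma}:X_\sigma\to Z_\nu$.

- For $\nu\in\Lambda$, $Z_\nu=X_\nu$ is the space of affine maps $\mathbb R^d\to\mathbb R^n$, and $\|z\|_{D_\nu}^2=4^{|\nu|}\|z\|_{K_\nu}^2$. If $|\nu|>k_0$, the parents and weights are given by (3), and $R_{\nu\sigma}=I$. These parents lie in $\Lambda$ because $\eta_\sigma\ge P_{\nu\sigma}\eta_\nu$. If $|\nu|=k_0$, the only parent is $o$, and $R_{\nu o}$ embeds the constants.
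- For a leaf $p$, $Z_p=\mathbb R^n$ and $D_p=4^{k_p}|E_p|\,I$. The parents are the nodes $\sigma$ of level $k_p$ with $P_{p\sigma}:=\langle\eta_\sigma\rangle_{E_p}>0$, and $R_{p\sigma}z=\langle\eta_\sigma z\rangle_{E_p}/P_{p\sigma}$.

For a family $x=(x_\nu)$ with $x_\nu\in X_\nu$ we write $\bar x_\nu=\sum_\sigma P_{\nu\sigma}R_{\nu\sigma}x_\sigma$.

**Algorithm ML:** *Multilevel preconditioner for pointwise weights*

*Setup (children before parents).* For the vertices $\sigma$ that are not leaves and for all $\nu\neq o$ compute

$$V_\sigma=\sum_\nu P_{\nu\sigma}R_{\nu\sigma}^T\hat V_\nu R_{\nu\sigma},$$

$$G_\nu=I_\nu^T(D_\nu+V_\nu)I_\nu,\qquad\Theta_\nu=G_\nu^{-1}I_\nu^TD_\nu,\qquad\hat V_\nu=D_\nu-\Theta_\nu^TG_\nu\Theta_\nu,$$

and set $G_o=V_o$.

*Input:* a residual $r=(r_p)_{p\in\mathcal L}$.

1. *Restriction (children before parents):* $r_\sigma=\sum_\nu P_{\nu\sigma}R_{\nu\sigma}^T\Theta_\nu^Tr_\nu$.
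2. *Prolongation (parents before children):* $x_o=G_o^{-1}r_o$ and $x_\nu=\Theta_\nu\bar x_\nu+G_\nu^{-1}r_\nu$.

*Output:* $Cr=(x_p)_{p\in\mathcal L}$.

### 3.2 A general norm equivalence

We need three known estimates.

**Lemma 1**

a) *Let $z_k$, $k\ge k_0$, be finitely many continuous, compactly supported functions such that $z_k$ has degree at most two in each variable on each cell of the grid $2^{-k}\mathbb Z^d$. Then $z=\sum_kz_k$ satisfies $|z|_{1,\mathbb R^d}^2+4^{k_0}\|z\|_{\mathbb R^d}^2\lesssim\sum_k4^k\|z_k\|_{\mathbb R^d}^2$.*

b) *Let $z\in H^1(\mathbb R^d)^n$ and let $\ell_\nu$ be its best affine approximation in $L^2(K_\nu)$. Then $\sum_\nu4^{|\nu|}\|z-\ell_\nu\|_{K_\nu}^2\lesssim|z|_{1,\mathbb R^d}^2$, where the sum runs over all grid nodes.*

c) *If bounded sets $F_i$ of positive measure have bounded overlap, then $\sum_i(\operatorname{diam}F_i)^{-2}\|z-\langle z\rangle_{F_i}\|_{F_i}^2\lesssim|z|_{1,\mathbb R^d}^2$ for all $z\in H^1(\mathbb R^d)^n$.*

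*Proof* See appendix A.1.

**Theorem 1** *Let $[f]^2+\sum_p\|f_p\|_{V_p}^2$ be positive definite. Then Algorithm ML defines a symmetric positive definite matrix $C$ with*

$$f^TC^{-1}f\simeq[f]^2+\sum_p\|f_p\|_{V_p}^2,\qquad r^TCr=\sum_\nu r_\nu^TG_\nu^{-1}r_\nu, \tag{5}$$

*where the last sum runs over all vertices. Setup and application take $O(\#\Lambda+\#\mathcal L)$ operations.*

*Proof* Each vertex has $O(1)$ parents and a space of bounded dimension, which gives the operation count.

*Step 1: The form that is inverted.* Completing the square gives, for $y\in X_\nu$ and $z\in Z_\nu$,

$$\|y-z\|_{D_\nu}^2+\|y\|_{V_\nu}^2=\|y-\Theta_\nu z\|_{G_\nu}^2+z^T\hat V_\nu z. \tag{6}$$

The choices $y=\Theta_\nu z$ and $y=0$ show $0\le\hat V_\nu\le D_\nu$. Define $(Lx)_o=x_o$, $(Lx)_\nu=x_\nu-\Theta_\nu\bar x_\nu$, $G=\operatorname{diag}(G_\nu)$, and

$$\mathcal F(x)=\|Lx\|_G^2,\qquad\mathcal E(x)=\sum_{\nu\ne o}\|x_\nu-\bar x_\nu\|_{D_\nu}^2,\qquad\mathcal E^+(x)=\sum_{\nu\ne o}\sum_\sigma P_{\nu\sigma}\|x_\nu-R_{\nu\sigma}x_\sigma\|_{D_\nu}^2.$$

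We sum (6) with $y=x_\nu$, $z=\bar x_\nu$ and insert the definition of $V_\sigma$. Since $\sum_\sigma P_{\nu\sigma}=1$, this yields

$$\mathcal F(x)=\mathcal E(x)+\sum_{p\in\mathcal L}\|x_p\|_{V_p}^2+\sum_{\nu\ne o}\sum_\sigma P_{\nu\sigma}\|R_{\nu\sigma}x_\sigma-\bar x_\nu\|_{\hat V_\nu}^2.$$

With $D_\nu$ in place of $\hat V_\nu$, the last sum equals $\mathcal E^+(x)-\mathcal E(x)$. Therefore

$$\mathcal E(x)\le\mathcal F(x)-\sum_{p\in\mathcal L}\|x_p\|_{V_p}^2\le\mathcal E^+(x). \tag{7}$$

The map $L$ is block triangular with unit diagonal. Suppose that $G_oc=0$, and choose $x$ with $(Lx)_o=c$ and $(Lx)_\nu=0$ otherwise. Then $\mathcal F(x)=0$, so (7) gives $x_\nu=c$ for all $\nu$ and $V_pc=0$ for all leaves. The definiteness assumption implies $c=0$. Hence $G$ is positive definite.

The algorithm extends $r$ by zeros, applies $L^{-T}$ in the restriction and applies $L^{-1}G^{-1}$ in the prolongation. Thus $C$ is the leaf block of $(L^TGL)^{-1}$. This proves the second formula in (5) and

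$$f^TC^{-1}f=\min\{\mathcal F(x):x_p=f_p\text{ for all }p\in\mathcal L\}.$$

By (7) it suffices to show $[f]^2\lesssim\mathcal E(x)$ for all such $x$, and $\inf_x\mathcal E^+(x)\lesssim[f]^2$. Neither statement involves the weights.

*Step 2: Lower bound for $\mathcal E$.* Put $c=x_o$, $z_k=\sum_{\nu\in\Lambda,|\nu|=k}\eta_\nu(x_\nu-\bar x_\nu)$ and $z=\sum_kz_k$. By convexity, $\sum_k4^k\|z_k\|_{\mathbb R^d}^2\le\mathcal E(x)$. So Lemma 1 a) bounds the first two terms in (4).

For $k_0\le k\le k_p$, every node of level $k$ whose hat function does not vanish on $E_p$ belongs to $\Lambda$. Induction with (3) therefore gives $\sum_{|\sigma|=k}\eta_\sigma x_\sigma=c+z_{k_0}+\dots+z_k$ on $E_p$. Taking the mean for $k=k_p$, we get

$$f_p-c-\langle z\rangle_{E_p}=(x_p-\bar x_p)-\sum_{k>k_p}\langle z_k\rangle_{E_p}.$$

By the Cauchy-Schwarz inequality, the squared $D_p$-norm of the last sum is at most $\sum_k4^k\|z_k\|_{E_p}^2$. The bounded overlap now gives $[f]^2\lesssim\mathcal E(x)$.

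*Step 3: Upper bound for $\mathcal E^+$.* Given $c$ and $z$, choose $x_o=c$, $x_p=f_p$, and $x_\nu=c+\ell_\nu$ on $\Lambda$. Let $e_\nu=\|z-\ell_\nu\|_{K_\nu}$. The nodes of level $k_0$ contribute $4^{k_0}\sum_{|\nu|=k_0}\|\ell_\nu\|_{K_\nu}^2\lesssim4^{k_0}\|z\|_{\mathbb R^d}^2$ to $\mathcal E^+(x)$. For the other grid nodes, $\|\ell_\nu-\ell_\sigma\|_{K_\nu}\le e_\nu+e_\sigma$. By (3) they contribute $\lesssim\sum_\nu4^{|\nu|}e_\nu^2$.

For a leaf we use Jensen's inequality $P_{p\sigma}|R_{p\sigma}g|^2\le\langle\eta_\sigma|g|^2\rangle_{E_p}$ with $g=f_p-c-\ell_\sigma$. Its contribution is then at most

$$3\cdot4^{k_p}\Big(|E_p|\,|f_p-c-\langle z\rangle_{E_p}|^2+\|z-\langle z\rangle_{E_p}\|_{E_p}^2+\sum_{|\sigma|=k_p}\|z-\ell_\sigma\|_{E_p\cap K_\sigma}^2\Big).$$

By the bounded overlap and Lemma 1 b), c), $\mathcal E^+(x)$ is bounded by a constant times the expression in braces in (4). □

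## 4 A multilevel preconditioner for the semismooth Newton system

**Algorithm MLSN:** *Setup of the preconditioner for* (2)

1. *Displacement block.* Let $C_u$ be given by Algorithm ML with $n=d$, $X_o=\{0\}$, $k_0=\lceil\log_2(1/\tau)\rceil$, $\mathcal L=\mathcal N$, the spaces $X_p$ from (T), and
$$k_p=\max\{k_0,\lceil\log_2(1/h_p)\rceil\},\qquad E_p=p+\min\{1,\tau/h_p\}(T_p-p),\qquad V_p=W_p+\tau^{-2}h_p^dI.$$
If $Q_h=\{0\}$, stop.

2. *Boundary compliance.* Let $\mathcal J$ be the set of nodes in $\Lambda$ of level $k_0$ in step 1. Set $j(\nu)=\nu$ for $\nu\in\mathcal J$. For every other vertex $\nu\ne o$ pick one parent $\sigma$ and set $j(\nu)=j(\sigma)$. For $q\in L^2(\Omega)$, let $r_\nu(q)$ be the vectors that the restriction sweep of $C_u$ produces from the functional $v\mapsto(q,\operatorname{div}v)$. For $j\in\mathcal J$ define
$$s_j(q)=\sum_{\nu:\,j(\nu)=j}r_\nu(q)^TG_\nu^{-1}r_\nu(q),\qquad\omega_j=\bigcup\{\operatorname{supp}\phi_p:\langle\eta_j\rangle_{E_p}>0\}.$$
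Perform one sweep for $q=1$ and compute the elementwise constant function
$$\kappa=\sum_{j\in\mathcal J}\frac{s_j(1)}{|\omega_j|}\,1_{\omega_j}. \tag{8}$$

3. *Pressure block.* Let $C_\pi=\tau^{-2}C$, where $C$ is given by Algorithm ML with $n=1$, $X_o=X_p=\mathbb R$, $k_0=0$, $\mathcal L=\mathcal N_\pi$, and
$$k_p=\max\{0,\lceil-\log_2(\tau+h_p)\rceil\},\qquad E_p=T_p,\qquad V_p=\tau^{-2}\int_\Omega(\kappa+\lambda^{-1})\chi_p^2.$$

The preconditioner is $\mathcal C=\operatorname{diag}(C_u,C_\pi)$. Since $r_p(1)=0$ at interior nodes, $\kappa$ is supported in a boundary layer. It plays the role of a Robin coefficient for the pressure.

In the operation counts we regard the two graphs as given. They depend only on the mesh, the elements and $\tau$. They have $O(N)$ edges, as shown below, and can be generated once by sorting in $O(N\log N)$ operations.

## 5 Convergence analysis of the multilevel preconditioner

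The natural norm for (2) is induced by $\mathcal D=\operatorname{diag}(A,S)$.

**Theorem 2** *Let (T), (M) and (F) hold and let $\mathcal A$ be nonsingular. There is a constant $C_*\ge1$, depending only on $\Omega$ and $\gamma$, with the following properties.*

1. *$C_*^{-1}A^{-1}\le C_u\le C_*A^{-1}$ and, if $Q_h\neq\{0\}$, $C_*^{-1}S^{-1}\le C_\pi\le C_*S^{-1}$.*

2. *If $Q_h=\{0\}$, the iteration $v\leftarrow v+C_*^{-1}C_u(f-Av)$ reduces the error in the energy norm of $a_\alpha$ at least by the factor $1-C_*^{-2}$.*

3. *If $Q_h\ne\{0\}$, the eigenvalues of $\mathcal C\mathcal A$ are real, with moduli in $[(2C_*)^{-1},2C_*]$. The error operator $E$ of the iteration $y\leftarrow y+(2C_*)^{-2}\mathcal C\mathcal A\mathcal C(f-\mathcal Ay)$ satisfies*
$$\|E\|_{\mathcal C^{-1}}\le\rho:=1-(2C_*)^{-4},\qquad\|E^m\|_{\mathcal D}\le C_*\rho^m\quad(m\geq1).$$

4. *The setup for a new Newton system and each iteration take $O(N)$ operations.*

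*In particular, the rates do not depend on $N$, $\alpha$, the active set, the normals, $\lambda$ or $\tau$.*

The constant $C_*$ need not be known in practice. By their minimization properties, one step of preconditioned CG in case 2, or two steps of preconditioned MINRES in case 3, achieve the same factors. For MINRES the factor refers to the $\mathcal C$-norm of the residual.

The remainder of this section proves the theorem.

### 5.1 Auxiliary norm estimates

Define the 1-Lipschitz functions

$$h(\xi)=\min_{T\in\mathcal T_h}\big(h_T+\operatorname{dist}(\xi,T)\big),\qquad H(\xi)=\tau+h(\xi),\qquad\xi\in\mathbb R^d.$$

Let $\omega_T$ be the union of the elements that meet $T$. It consists of $O(1)$ elements of diameter $\simeq h_T$, and these patches have bounded overlap. Functions on $\Omega$ are extended to $\mathbb R^d$ by Stein's operator [21, Ch. VI], which is bounded in both $L^2$ and $H^1$.

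**Lemma 2** *We have $h\simeq h_T$ on every element $T$. For each $c\ge1$, at most $C(c,\Omega,\gamma)N$ grid nodes satisfy $h(\xi_\nu)\le c\,2^{-|\nu|}$.*

*Proof* See appendix A.2.

**Lemma 3** *$C_u\simeq A^{-1}$.*

*Proof* The data of step 1 are admissible, since $E_p\subset T_p$ and $\operatorname{diam}E_p=\min(\tau,h_p)\simeq2^{-k_p}$. We have $\sum_ph_p^d|v(p)|^2\simeq\|v\|^2$. By Theorem 1 and (M), it suffices to prove

$$[v]^2+\tau^{-2}\|v\|^2\simeq\|v\|_\tau^2\qquad\forall\,v\in\mathbf U_h.$$

For the upper bound take for $z$ in (4) the extension of $v$. The first two terms are $\lesssim\|v\|_\tau^2$. The term of the leaf $p$ is $\lesssim|E_p|\,\|\nabla v\|_{L^\infty(T_p)}^2\lesssim|v|_{1,T_p}^2$.

For the lower bound let $z$ be arbitrary. If an element $T$ has a node with $h_p>\tau$, then $h_T\gtrsim\tau$, and the inverse inequality gives $|v|_{1,T}\lesssim\tau^{-1}\|v\|_T$. Otherwise $E_p=T_p\subset\omega_T$ and $4^{k_p}|E_p|\simeq h_T^{d-2}$ for all nodes $p\in T$. Hence

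$$|v|_{1,T}^2\lesssim h_T^{d-2}\sum_{p\in T}|v(p)-\langle z\rangle_{\omega_T}|^2\lesssim\sum_{p\in T}4^{k_p}|E_p|\,|v(p)-\langle z\rangle_{E_p}|^2+h_T^{-2}\|z-\langle z\rangle_{\omega_T}\|_{\omega_T}^2.$$

Summation and Lemma 1 c) finish the proof. □

For pressures we use the seminorm

$$|q|_H^2=\min_{w\in H^1(\Omega)}\big\{\|(q-w)/H\|^2+|w|_1^2\big\}. \tag{9}$$

It behaves like the $H^1$-seminorm on scales above $H$ and like a weighted $L^2$-norm below.

**Lemma 4** *For the data of step 3, $[q]\simeq|q|_H$ for all $q\in Q_h$.*

*Proof* Here $2^{-k_p}\simeq\tau+h_p\simeq H$ on $\operatorname{supp}\chi_p$, so the data are admissible. For $z\in H^1(\mathbb R^d)$ let $\tilde z=\sum_p\langle z\rangle_{T_p}\chi_p$. By norm equivalence on each element, the sum over the leaves in (4) is $\simeq\|(q-c-\tilde z)/H\|^2$. Since $\sum_p\chi_p=1$, we have $\|z-\tilde z\|_T\lesssim\|z-\langle z\rangle_{\omega_T}\|_{\omega_T}$. Lemma 1 c) thus gives $\|(z-\tilde z)/H\|\lesssim|z|_{1,\mathbb R^d}$, and

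$$[q]^2\simeq\inf_{c,z}\big\{\|z\|_{H^1(\mathbb R^d)}^2+\|(q-c-z)/H\|^2\big\}.$$

The choice $w=c+z$ in (9) shows $|q|_H\lesssim[q]$. For the converse, given $w$, take $c=\langle w\rangle_\Omega$, let $z$ extend $w-c$, and use Poincaré's inequality. □

**Lemma 5** *There is $c_\Omega\ge1$ with the following property. Let $y\in\bar\Omega$ and $t>0$, and let $g\in L^2(\Omega)$ have mean zero and vanish outside the ball $B(y,t)$. Then $g=\operatorname{div}v$ for some $v\in H_0^1(\Omega)^d$ that vanishes outside $B(y,c_\Omega t)$ and satisfies $t^{-1}\|v\|+|v|_1\lesssim\|g\|$.*

*Proof* See appendix A.3.

### 5.2 The pressure Schur complement

Let $Q_h\neq\{0\}$. For $q\in L^2(\Omega)$ define

$$s(q)=\sup_{0\ne v\in\mathbf U_h}\frac{(q,\operatorname{div}v)^2}{a_\alpha(v,v)}.$$

Then $q^TSq=s(q)+(\lambda^{-1}q,q)$ on $Q_h$. We first bound $s$ from below with test functions that vanish on $\partial\Omega$.

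**Lemma 6** *$\tau^2|q|_H^2\lesssim s(q)$ for all $q\in Q_h$.*

*Proof* Let $w$ be the minimizer in (9) and $g=H^{-2}(q-w)$. Then

$$(\nabla w,\nabla\theta)=(g,\theta)\quad\forall\,\theta\in H^1(\Omega),\qquad|q|_H^2=\|Hg\|^2+|w|_1^2=(g,q). \tag{10}$$

Put $t(y)=H(y)/(2c_\Omega)$. Choose a maximal family of disjoint balls $B(y_i,t_i/8)$ with $y_i\in\bar\Omega$ and $t_i=t(y_i)$. Since $H$ is 1-Lipschitz, the balls $B(y_i,t_i/2)$ cover $\bar\Omega$, and $H\simeq t_i$ on $B(y_i,c_\Omega t_i)$. By comparison of volumes, the latter balls have bounded overlap. Hence there is a Lipschitz partition of unity $(\theta_i)$ on $\Omega$ with $\theta_i\geq0$, $\operatorname{supp}\theta_i\subset B(y_i,t_i)$ and $|\nabla\theta_i|\lesssim1/t_i$.

The functions $g_i=\theta_ig-\nabla\theta_i\cdot\nabla w$ sum to $g$, and they have mean zero by (10). Lemma 5 provides fields $v_i$ with $\operatorname{div}v_i=g_i$. Their sum $v\in H_0^1(\Omega)^d$ satisfies $\operatorname{div}v=g$ and

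$$\|v\|^2+\|H\nabla v\|^2\lesssim\sum_it_i^2\|g_i\|^2\lesssim\|Hg\|^2+|w|_1^2=|q|_H^2.$$

Assumption (F) now gives $\tau\|\Pi_hv\|_\tau\lesssim|q|_H$ and $(q,\operatorname{div}\Pi_hv)=|q|_H^2$. Since $\Pi_hv$ vanishes on $\partial\Omega$, the contact term is zero, and $a_\alpha(\Pi_hv,\Pi_hv)\lesssim\tau^{-2}|q|_H^2$. Testing with $\Pi_hv$ proves the claim. □

The next result shows that the whole effect of the boundary conditions, of $\alpha$ and of the active set is contained in the function $\kappa$ from (8).

**Theorem 3** *Under (T), (M) and (F),*

$$q^TSq\simeq\tau^2|q|_H^2+\int_\Omega(\kappa+\lambda^{-1})q^2\qquad\forall\,q\in Q_h. \tag{11}$$

*Proof* *Step 1: The patches.* Let $H_j=H(\xi_j)$ for $j\in\mathcal J$. If $\langle\eta_j\rangle_{E_p}>0$, then $|p-\xi_j|\lesssim\tau$, because $p\in E_p$ and $\operatorname{diam}E_p\le\tau$. So each $p$ contributes to $O(1)$ patches, and the $\omega_j$ have bounded overlap. Since $H\ge\tau$ is 1-Lipschitz, $H(p)\simeq H_j$ for these $p$. With Lemma 2 it follows that

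$$H\simeq H_j\ \text{ on }\omega_j,\qquad\operatorname{diam}\omega_j\lesssim H_j. \tag{12}$$

*Step 2: Localization of $s$.* In step 1 of Algorithm MLSN the root space is trivial. Lemma 3 and the second formula in (5) therefore give

$$s(q)\simeq\sum_{j\in\mathcal J}s_j(q)\qquad\forall\,q\in L^2(\Omega). \tag{13}$$

By the inverse inequality, $\|H\operatorname{div}v\|\lesssim\tau|v|_1+\|v\|\lesssim\tau\,a_\alpha(v,v)^{1/2}$ on $\mathbf U_h$. Hence $s(q)\lesssim\tau^2\|q/H\|^2$ for all $q\in L^2(\Omega)$.

If $j(\nu)=j$, then $r_\nu(q)$ is determined by the values $r_p(q)$ at leaves that descend from $j$. By (3), such leaves satisfy $\langle\eta_j\rangle_{E_p}>0$. So $s_j(q)$ depends only on $q|_{\omega_j}$. Applying (13) to $q1_{\omega_j}$ and using (12), we obtain

$$s_j(q)=s_j(q1_{\omega_j})\lesssim s(q1_{\omega_j})\lesssim\tau^2H_j^{-2}\|q\|_{\omega_j}^2\qquad\forall\,q\in L^2(\Omega). \tag{14}$$

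*Step 3: Comparison with locally constant pressures.* Let $q\in Q_h$ and put

$$q_j=\langle q\rangle_{\omega_j},\qquad\delta_j^2=\tau^2H_j^{-2}\|q-q_j\|_{\omega_j}^2.$$

Since $s_j^{1/2}$ is a seminorm, (14) applied to $q-q_j$ gives

$$\big|s_j(q)^{1/2}-|q_j|\,s_j(1)^{1/2}\big|\lesssim\delta_j.$$

Applied to the constant $1$, (14) gives $s_j(1)/|\omega_j|\lesssim\tau^2H_j^{-2}$, and hence

$$0\le\frac{s_j(1)}{|\omega_j|}\|q\|_{\omega_j}^2-s_j(1)q_j^2=\frac{s_j(1)}{|\omega_j|}\|q-q_j\|_{\omega_j}^2\lesssim\delta_j^2.$$

Summing over $j$ and using (8) and (13), we arrive at

$$s(q)\lesssim\int_\Omega\kappa q^2+\sum_j\delta_j^2,\qquad\int_\Omega\kappa q^2\lesssim s(q)+\sum_j\delta_j^2. \tag{15}$$

*Step 4: The remainders.* Let $w$ be the minimizer in (9). Then $\|q-q_j\|_{\omega_j}\le\|q-w\|_{\omega_j}+\|w-\langle w\rangle_{\omega_j}\|_{\omega_j}$. We use (12), the bounded overlap, and Lemma 1 c) for the extension of $w-\langle w\rangle_\Omega$. This gives $\sum_j\delta_j^2\lesssim\tau^2|q|_H^2$. Together with (15) and Lemma 6 we obtain $s(q)\simeq\tau^2|q|_H^2+\int_\Omega\kappa q^2$. Adding $(\lambda^{-1}q,q)$ proves (11). □

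*Remark 1* Only constants satisfy $|q|_H=0$. Hence $\mathcal A$ is singular only if $\lambda\equiv\infty$ and $\int_\Omega\operatorname{div}v=0$ for all $v\in\mathbf U_h$, that is, for a completely confined incompressible body.

### 5.3 Proof of Theorem 2

*Part 1.* The bound for $C_u$ is Lemma 3. The coefficient $\kappa+\lambda^{-1}$ is constant on each element, and element mass matrices are equivalent to their diagonals. Hence $\int_\Omega(\kappa+\lambda^{-1})q^2\simeq\tau^2\sum_pV_pq_p^2$ for $q=\sum_pq_p\chi_p$, with the weights of step 3. Theorem 3 and Lemma 4 give

$$q^TSq\simeq\tau^2\Big([q]^2+\sum_pV_pq_p^2\Big).$$

Since $\mathcal A$ is nonsingular, $S$ is positive definite. Theorem 1 yields $C_\pi\simeq S^{-1}$.

*Part 2.* The matrix $C_*^{-1}C_uA$ is self-adjoint with respect to $A$, and its spectrum lies in $[C_*^{-2},1]$.

*Part 3.* We use the standard argument for block diagonal preconditioners, cf. [16]. The matrix $F=S^{-1/2}BA^{-1/2}$ has norm at most one, and

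$$\mathcal D^{-1/2}\mathcal A\mathcal D^{-1/2}=\begin{pmatrix}I&F^T\\F&FF^T-I\end{pmatrix}.$$

A singular value decomposition of $F$ reduces this matrix to scalar blocks $\pm1$ and blocks $\left(\begin{smallmatrix}1&t\\t&t^2-1\end{smallmatrix}\right)$ with $0\le t\le1$. The latter have determinant $-1$ and trace $t^2$. So all eigenvalues have moduli in $[1/2,2]$.

By part 1, the singular values of $\mathcal D^{1/2}\mathcal C^{1/2}$ lie in $[C_*^{-1/2},C_*^{1/2}]$. Those of the symmetric matrix $\mathcal C^{1/2}\mathcal A\mathcal C^{1/2}$ therefore lie in $[(2C_*)^{-1},2C_*]$. Thus $E=I-(2C_*)^{-2}(\mathcal C\mathcal A)^2$ is self-adjoint with respect to $\mathcal C^{-1}$, with spectrum in $[0,\rho]$. Passing to the $\mathcal D$-norm costs a factor $C_*$.

*Part 4.* There are $O(N)$ leaves. In step 1, a leaf with $h_p>\tau$ has $k_p=k_0$ and contributes $O(1)$ nodes to $\Lambda$. For every other node $\nu\in\Lambda$ in step 1 or step 3, the cube $K_\nu$ meets an element $T_p$ with $h_p\lesssim2^{-k_p}\le2^{-|\nu|}$. Then $h(\xi_\nu)\lesssim2^{-|\nu|}$, and Lemma 2 gives $\#\Lambda\lesssim N$. Theorem 1 now bounds the work for both blocks. Step 2 needs one sweep and a summation over the patches $\omega_j$, in which each element occurs $O(1)$ times. □

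*Remark 2* If $\lambda\le\lambda_{\max}<\infty$, eliminating the pressure gives the displacement system $A_\lambda u=f$ with $A_\lambda=A+B^TM^{-1}B$. From $\|\operatorname{div}v\|^2\lesssim a_\alpha(v,v)$ we get $A_\lambda\lesssim(1+\lambda_{\max})A$ and $S\lesssim(1+\lambda_{\max})M$. Starting from zero, the iterates of part 3 hence satisfy

$$\|u-u^m\|_{A_\lambda}\lesssim(1+\lambda_{\max})\,\rho^m\|u\|_{A_\lambda}.$$

So the rate is uniform in this norm too, but the prefactor costs $O(\log(2+\lambda_{\max}))$ additional steps.

## 6 The role of the active set

The first example shows that no matrix $C_\pi$ that is independent of the active set can satisfy part 1 of Theorem 2.

**Proposition 1** *Let $\Omega=(0,1)^d$, $\Gamma_C=\{\xi_d=1\}$ and $n_p=e_d$, with the rest of the boundary clamped. Let (M) hold and $\lambda\equiv\infty$. Use Taylor-Hood elements on a quasiuniform mesh of size $h\le\tau$, with $w_p\simeq h^{d-1}$. Let $q$ interpolate a fixed smooth function $\hat q$ that does not vanish identically on $\Gamma_C$. For small $\tau$, with constants that also depend on $\hat q$:*

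a) *$q^TSq\lesssim\tau^2+h+\alpha$ if every face in $\Gamma_C$ contains an active node;*

b) *$q^TSq\gtrsim\tau$ if no node is active.*

*Proof* We have $(q,\operatorname{div}v)=\int_{\Gamma_C}qv_d-(\nabla q,v)$, and $\|v\|^2\lesssim\tau^2a_\alpha(v,v)$. In case a), scaling on each boundary element gives

$$\|v_d\|_{\Gamma_C}^2\lesssim h|v|_1^2+\sum_{p\text{ active}}w_pv_d(p)^2\lesssim(h+\alpha)\,a_\alpha(v,v).$$

In case b), fix $\beta\in C_c^\infty((0,1)^{d-1})$ with $\int_{\Gamma_C}\beta\hat q=1$, and let $v$ interpolate $\beta\,[1-(1-\xi_d)/\tau]_+e_d$. Then $a_\alpha(v,v)\lesssim\tau^{-1}$ and $(q,\operatorname{div}v)=1+O(\tau)$. □

For $h,\alpha\le\tau^2$, the two values of $q^TSq$ differ at least by a factor of order $1/\tau$.

The second example concerns the cycle of [22], whose coarse spaces satisfy the active constraints exactly.

**Proposition 2** *Let $\Omega=(0,1)^3$ be clamped at $\{\xi_3=0\}$, let $\Gamma_C=\{\xi_3=1\}$ and $n_p=e_3$, and let $a$ be a fixed Lamé form. Let $\mathcal T_0,\dots,\mathcal T_\ell$ with $\ell=2j\geq2$ be the uniformly refined Kuhn triangulations. Let the active nodes be the vertices of $\mathcal T_j$ on $\Gamma_C$. Then the error operator of Algorithm MPRSN in [22], with the constant frame $(e_1,e_2,e_3)$ and a fixed number of smoothing steps, satisfies*

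$$\|E\|_A\ge1-C\sqrt\ell\,2^{-\ell/4},$$

*where $C$ is independent of $\ell$ and of $\alpha>0$.*

*Proof* We have $E=(I-T_\ell)\cdots(I-T_0)$. Here $T_k$ maps into a space $\mathcal W_k$ of piecewise linear fields on $\mathcal T_k$ and is defined by $\beta_k(T_kv,w)=a_\alpha(v,w)$ for $w\in\mathcal W_k$. The form $\beta_k$ of the level solver satisfies $\beta_k\ge a_\alpha$, so $0\le T_k\le I$ with respect to $a_\alpha$. For $k<\ell$, the third component of every $w\in\mathcal W_k$ vanishes at the active nodes. For $k\le j$ it therefore vanishes on all of $\Gamma_C$.

For $k>j$, write the level matrix as $D-L-L^T$ with $D$ diagonal and $L$ strictly lower triangular. One symmetric Gauss-Seidel step inverts $(D-L)D^{-1}(D-L)^T$. This matrix is at least $D/4$, because $w^T(D-L)w\ge\frac12w^TDw$. Using $m$ steps enlarges the approximate inverse at most by the factor $m$, since $1-(1-t)^m\le mt$. Hence $\beta_k(w,w)\ge c\,4^k\|w\|^2$.

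Let $v=(\xi_3-\sum_{p\text{ active}}\phi_p)e_3$, with the hat functions of $\mathcal T_\ell$. Its contact term vanishes, and $a_\alpha(v,v)\le C(1+4^j2^{-\ell})\le C$. For large $j$ we have $\|v_3\|_{\Gamma_C}\ge1/2$. If $v=\sum_kw_k$ with $w_k\in\mathcal W_k$, the inverse trace inequality gives

$$\frac12\le C\sum_{k>j}2^{k/2}\|w_k\|\le C\,2^{-j/2}\Big(\sum_k\beta_k(w_k,w_k)\Big)^{1/2}.$$

The minimum of the last sum over all decompositions is $a_\alpha((\sum_kT_k)^{-1}v,v)$. So $\sum_kT_k$ has an eigenvector $e$ with $\|e\|_A=1$ and eigenvalue at most $C2^{-j}$. From $I-E=\sum_k(I-T_\ell)\cdots(I-T_{k+1})T_k$ we conclude

$$\|e-Ee\|_A\le\sum_k\|T_ke\|_A\le\Big((\ell+1)\sum_ka_\alpha(T_ke,e)\Big)^{1/2}\le C\sqrt\ell\,2^{-j/2}.$$

Small values of $j$ are covered by enlarging $C$. □

Consequently, the level independent bounds in [22, Lemma 8, Thm. 7] need a restriction on the active set. Theorem 2 needs none.

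## A Appendix

### A.1 Proof of Lemma 1

Norms without a domain are taken over $\mathbb R^d$ in this proof.

a) We use the strengthened Cauchy-Schwarz inequality, cf. [23]. For $j\le k$, integrate by parts on each cell of level $j$ and apply inverse and inverse trace inequalities. This gives

$$|(\nabla z_j,\nabla z_k)|\lesssim(4^j+2^{3j/2}2^{k/2})\|z_j\|\|z_k\|\lesssim2^{-(k-j)/2}\,2^j\|z_j\|\,2^k\|z_k\|.$$

Summation bounds $|z|_1^2$. Moreover, $\|z\|\le\sum_k\|z_k\|\lesssim2^{-k_0}(\sum_k4^k\|z_k\|^2)^{1/2}$.

b) This is the Hilbert space case of [5]. Let $z^k$ arise from $z$ by restricting the Fourier transform to $|\zeta|\le2^k$. For $|\nu|=k$, the Bramble-Hilbert lemma gives $\|z-\ell_\nu\|_{K_\nu}\lesssim\|z-z^k\|_{K_\nu}+4^{-k}|z^k|_{H^2(K_\nu)}$. The sum in question is therefore at most a constant times

$$\int|\hat z(\zeta)|^2\Big(\sum_{2^k<|\zeta|}4^k+|\zeta|^4\sum_{2^k\ge|\zeta|}4^{-k}\Big)d\zeta\lesssim|z|_1^2.$$

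c) By [10], there is $g\geq0$ with $\|g\|\lesssim|z|_1$ and $|z(y)-z(y')|\le|y-y'|(g(y)+g(y'))$ for almost all $y,y'$. Hence

$$\|z-\langle z\rangle_{F_i}\|_{F_i}^2\le\frac1{|F_i|}\int_{F_i}\int_{F_i}|z(y)-z(y')|^2\,dy\,dy'\le4(\operatorname{diam}F_i)^2\|g\|_{F_i}^2,$$

and it remains to sum over $i$. □

### A.2 Proof of Lemma 2

In a Lipschitz domain, the $O(1)$ elements around a vertex are connected through common faces, so their diameters are comparable. Consider the continuous piecewise linear function whose value at each vertex is the largest adjacent diameter. It is $\simeq h_T$ on $T$ and has a bounded gradient. It is thus Lipschitz on $\bar\Omega$ with constant $\lesssim1$. Hence $h_T\lesssim h_{T'}+\operatorname{dist}(\xi,T')$ for all $\xi\in T$ and all $T'$, which gives $h\simeq h_T$ on $T$.

Now let the constants also depend on $c$. If $|\nu|=k$ and $h(\xi_\nu)\le c2^{-k}$, there is $y\in\bar\Omega$ with $|y-\xi_\nu|\le c2^{-k}$. The set $\Omega\cap B(y,2^{-k})$ has measure $\gtrsim2^{-kd}$, and $h\le(2c+1)2^{-k}$ on it. For fixed $k$ these sets have bounded overlap. The number of such nodes is therefore

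$$\lesssim\sum_{k\ge0}2^{kd}\,\big|\{\xi\in\Omega:h(\xi)\le(2c+1)2^{-k}\}\big|\lesssim\int_\Omega h^{-d}\lesssim N.\qquad\square$$

### A.3 Proof of Lemma 5

We use Bogovskii's theorem [6, Sec. III.3]. On a bounded Lipschitz domain $D$, every $g\in L^2(D)$ of mean zero is the divergence of some $v\in H_0^1(D)^d$ with $|v|_{1,D}\le C_D\|g\|_D$. If $D$ is star-shaped with respect to a ball of radius $R$, then $C_D$ is bounded in terms of $\operatorname{diam}(D)/R$. By Friedrichs' inequality, it suffices to find $D$ with $C_D\lesssim1$ and

$$\Omega\cap B(y,t)\subset D\subset\Omega\cap B(y,c_\Omega t).$$

Fix a sufficiently small $t_0=t_0(\Omega)$. If $t>t_0$, take $D=\Omega$. If $B(y,t)\subset\Omega$, take this ball. In the remaining case there is a boundary point within distance $t$ of $y$. In suitable coordinates centered there, $\Omega$ is locally $\{\xi_d>\Phi(\xi')\}$, where $\Phi(0)=0$ and $\Phi$ has Lipschitz constant at most $L=L(\Omega)\ge1$. The domain

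$$D=\{\xi:|\xi'|<2t,\ \Phi(\xi')<\xi_d<10Lt\}$$

is star-shaped with respect to the ball of radius $t$ around $(0,8Lt)$ and satisfies the required inclusions. □
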